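# A square-root law for the bias of tailored scores in Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large Bayesian network is often judged only by its forecasts of a small target. If the same data are used to fit and to score it, the posterior score is biased, and it has been suggested that tailoring the score to the target makes this bias small. We ask how large the bias can be when the network is wrong. For discrete networks with $d$ nodes, Dirichlet priors and $n$ observations, we show that the bias of a smooth score is at most $C\sqrt d/n$ in absolute value, where $C$ depends only on the score. This holds for every graph, sample size and data generating distribution, however many parameters there are. We give a corresponding bound for marginal and conditional logarithmic scores. For the quadratic score of an event, the worst case has exact order $\min(\sqrt d,\sqrt n)/n$, and both signs occur. For binary targets we also find the sharp large sample constant. The square root is caused by misspecification: in a correct network, the limiting penalty never exceeds that of modelling the target directly. It arises even in a Markov chain from price to demand whose limiting fit to the joint law of price and demand is exact.

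**Keywords:** Scoring rules, Information criteria, Bayesian networks, Misspecification, Martingale variation

## 1 Introduction

An analyst who wants to forecast demand from price may find it easiest to connect the two through many intermediate variables. Her client has no interest in those variables, so she assesses the model with a score that involves price and demand alone. If she computes this score on the data used for fitting, she has to allow for the resulting bias.

Underhill and Smith (2016) developed the Bayesian posterior score information criterion (BPSIC) for this situation. At the end of their paper they suggest a further benefit of tailoring the score. For the joint logarithmic score the penalty, meaning $n$ times the bias, is about the number $p$ of parameters. They expect it to be much smaller for a tailored score, and note that when the parameters of the target separate from the rest, only those parameters are counted.

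In the price and demand example the parameters do not separate, since every intermediate table affects the forecast. Nor will the conditional independences of a large network all be true. What governs the penalty then: the size of the target, the number of parameters, or something else?

We show that the worst case is governed by the square root of the number of *nodes*. Adding edges or states may increase $p$ without limit, but cannot push the penalty of a smooth score beyond a constant times $\sqrt d$. On the other hand, a binary target can have a penalty of this order. The penalty can also be negative, so that the model looks worse on its own data than on new data.

Section 2 sets out the problem and reviews earlier work. Section 3 states the main results, which are proved in the appendix. Section 4 constructs the extreme cases and compares their bias with the BPSIC correction. Section 5 treats the chain from price to demand.

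## 2 Bias of the posterior score

Let $X=(X_1,\dots,X_d)$ take values in a product $\mathcal X$ of finite sets. Consider a directed acyclic graph in which the parents $pa(i)$ of node $i$ precede it, and write $fa(i)=pa(i)\cup\{i\}$. The model is

$$f_\theta(x)=\prod_{i=1}^d\theta_i(x_i\mid x_{pa(i)}).$$

The rows $\theta_i(\cdot\mid u)$ have independent Dirichlet priors with arbitrary positive hyperparameters $\alpha_i(\cdot\mid u)$. We observe $n$ independent complete records $y=(y_1,\dots,y_n)$ from a distribution $g$ on $\mathcal X$, which need not factorise over the graph.

A *target* is a function $T$ from $\mathcal X$ onto a set of $k$ values, for example a node, a pair of nodes or the indicator of an event. Let $q_\theta$ be its distribution under $f_\theta$. A tailored score has the form $S(q_\theta,T(x))$, with high values preferred. Examples are:

- the marginal logarithmic score $S(q,t)=\log q(t)$;
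- the conditional logarithmic score $\log q(D\mid P)$, for $T=(P,D)$;
- the quadratic score $-(t-q)^2$, for $T\in\{0,1\}$.

For binary targets we identify $q$ with $q(1)$.

The bias studied by Underhill and Smith is

$$b_S=E_yE_{\theta\mid y}\Big[\frac1n\sum_{j=1}^nS(q_\theta,T(y_j))-E_{z\sim g}S(q_\theta,T(z))\Big].$$

Let $s(q)\in\mathbb R^k$ have coordinates $S(q,t)$, and let $e_t$ denote the unit vectors. Then

$$nb_S=E\langle s(q_\theta),M\rangle,\qquad M=\sum_{j=1}^n\big(e_{T(y_j)}-E_g\,e_T\big).\tag{1}$$

Here and below, $E$ without a subscript averages over both the data and a posterior draw $\theta$. Equation (1) is a covariance penalty in the sense of Efron (2004). For bounded $s$, the Cauchy–Schwarz inequality gives $nb_S=O(\sqrt n)$.

Most finer results concern a fixed model as $n\to\infty$. Konishi and Kitagawa (1996) express the bias of a fitted log likelihood through the influence function of the estimator. Ando (2007) treats the posterior averaged logarithmic score, and the BPSIC extends his correction to other scores under assumptions on certain covariances. Iba and Yano (2022) give an asymptotically unbiased correction for general losses, based on posterior covariances. These results estimate the penalty, but do not say how it can grow with the model. Aminian et al. (2021) give an exact finite sample formula when the loss used for assessment is the one used for updating, which here means the joint logarithmic score.

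For networks in particular, Chan and Darwiche (2002) bound the sensitivity of a query to one parameter, and Van Allen et al. (2008) derive the large sample variance of a query under Dirichlet priors. Pircalabelu et al. (2015) select graphs by the mean squared error of a focus parameter. We know of no earlier determination of the worst case of (1).

## 3 The square-root law

Norms are Euclidean, or the corresponding operator norms. Our first result involves no approximation.

**Theorem 1.** *The following hold for every network on $d$ nodes, all hyperparameters, every target, every $g$ and every $n\ge1$.*

*(a) Suppose that $s$ has a $B$-Lipschitz derivative on the closed simplex, and that $\|s(e_t)\|\le A$ for all $t$. Then*

$$n|b_S|\le(\sqrt2A+3B)\sqrt d.$$

*(b) For the marginal logarithmic score,*

$$n|b_S|\le\big(\sqrt d+\tfrac12\big)\sum_t\Lambda_t^{1/2},\qquad \Lambda_t=E\Big[\min\Big(n,\frac1{q_\theta(t)}\Big)\log^2\frac e{q_\theta(t)}\Big].$$

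*(c) For the quadratic score of a binary target,*

$$n|b_S|\le\min\big(\sqrt d,\sqrt n/2\big).$$

*Conversely, for every odd $m\le\min(d,n)$ there are cases of (c) with $nb_S\ge\sqrt m/16$, and cases with $nb_S\le4-\sqrt m/16$.*

To see where the square root comes from, suppose that $g$ is strictly positive and let $n\to\infty$. The posterior concentrates at the point $\theta_0$ whose tables are $g(x_i\mid x_{pa(i)})$. Write $f=f_{\theta_0}$, $q=q_{\theta_0}$ and $\Sigma=\operatorname{diag}(q)-qq^\top$. Define

$$\Delta_i=f(T=\cdot\mid X_{fa(i)})-f(T=\cdot\mid X_{pa(i)}).$$

Call $S$ *regular* if $s$ is twice continuously differentiable inside the simplex and $\|s(v)\|\le C(1+\sum_t|\log v(t)|)$ for some $C$. All three scores listed in Section 2 are regular. Let $H$ be the derivative of $s$ at $q$, acting on vectors whose entries sum to zero. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

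**Theorem 2.** *If $g$ is strictly positive and $S$ is regular, then $nb_S$ converges to*

$$\beta_S=\sum_{i=1}^dE_f\big\langle g(T=\cdot\mid X_{fa(i)}),\,H\Delta_i\big\rangle.\tag{2}$$

*(a) If $g$ factorises over the graph and $S$ is proper, then $0\le\beta_S\le\operatorname{Tr}(H\Sigma)$. The upper bound is the limiting penalty of the one node model for $T$.*

*(b) In general, $|\beta_S|\le\{d\operatorname{Tr}(H\Sigma H^\top)\}^{1/2}$.*

*(c) For binary targets, fix $q\in(0,1)$ and suppose that $w=\frac{\partial}{\partial q}\{S(q,1)-S(q,0)\}$ is positive. Over all networks on $d$ nodes, positive $g$ and binary targets with $f(T=1)=q$, the supremum and infimum of $\beta_S$ are*

$$\pm\Big\{\tfrac12\,w\,\phi\big(\Phi^{-1}(q)\big)+o(1)\Big\}\sqrt d\qquad(d\to\infty).$$

Note that:

1. For the logarithmic score of an event with fitted probability one half, the limiting penalty lies in $[0,1]$ if the network is correct. Otherwise its extremes are asymptotically $\pm\sqrt{2d/\pi}$.

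2. Theorem 1 applies when $p$ far exceeds $n$ and most rows contain no observations. One may take $d$ to count only the nodes on which $T$ depends and their ancestors, since deleting the other nodes changes nothing in (1).

3. A conditional logarithmic score is a difference of two marginal ones, so Theorem 1(b) covers it. The constants $\Lambda_t$ measure how rare the target values are. They are always finite, and for positive $g$ they tend to $q(t)^{-1}\log^2\{e/q(t)\}$.

4. For a numerical target in $[0,1]$, the continuous ranked probability score is the integral over $c\in[0,1]$ of the quadratic scores of the events $\{T\le c\}$. It therefore satisfies $n|b_S|\le\sqrt d$, however many values the target takes.

5. The upper bounds of Theorem 1 also hold if $\theta$ is replaced throughout by its posterior mean $\bar\theta$. They thus cover the score of the posterior predictive distribution, which is $f_{\bar\theta}$.

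The idea behind Theorem 1 is that a replicate record can be simulated from the fitted network by copying entries from at most $d$ real records. The choice of records depends on the whole data set, because they must match the parent values already simulated. Lemma 4 shows that the search for matches nevertheless reveals only a bounded amount of information per node.

## 4 Extreme cases

### 4.1 Finite samples

Take $m$ nodes with values in $\{0,1\}$, no edges and uniform priors, where $m\le\min(d,n)$ is odd. Add $d-m$ irrelevant isolated nodes. Under $g$, let the $m$ nodes all equal one fair coin, and let $T$ be their majority. We use the quadratic score.

Let $K\sim\operatorname{Bin}(n,\frac12)$ count the records in which the coin shows 1, and put $\hat v=(K+1)/(n+2)$. The predictive probability of $T=1$ is $\mu(\hat v)$, where $\mu(v)=\Pr\{\operatorname{Bin}(m,v)>m/2\}$. By (1), $nb_S=2\operatorname{cov}(\mu(\hat v),K)$.

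Write $K$ as a sum of $n$ coins and condition on all but one of them. For any smooth $F$ this gives

$$\operatorname{cov}(F(\hat v),K)=\frac n{4(n+2)}EF'(v^*),\qquad v^*=\frac{K'+1+U}{n+2},\tag{3}$$

where $K'\sim\operatorname{Bin}(n-1,\frac12)$ and $U$ is an independent uniform variable on $[0,1]$. The variable $v^*$ is symmetric about $\frac12$, with variance at most $1/(4n)$. Also

$$\mu'(v)=c_m\{1-4(v-\tfrac12)^2\}^{(m-1)/2}\ge c_m\{1-2(m-1)(v-\tfrac12)^2\},$$

where $c_m=m2^{1-m}\binom{m-1}{(m-1)/2}\ge\sqrt{2m/\pi}$ by Wallis's inequality. Hence $E\mu'(v^*)\ge c_m/2$, and

$$nb_S\ge c_m/12\ge\sqrt m/16.$$

Now interchange the values of $T$ on the two constant vectors. The predictive probability becomes $\mu(\hat v)-\hat v^m+(1-\hat v)^m$, and $n-K$ records have $T=1$. By symmetry,

$$nb_S=-2\operatorname{cov}(\mu(\hat v),K)+4\operatorname{cov}(\hat v^m,K).$$

Chebyshev's inequality and symmetry give $\Pr(v^*>\frac34)\le2/n$. By (3), the last term is therefore at most $m\{(\frac34)^{m-1}+2/n\}<4$. This proves the converse part of Theorem 1.

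### 4.2 An omitted common cause

For a binary target, regard $\Delta_i$ as its coordinate at $T=1$. Since $E_f\Delta_i=0$, formula (2) becomes

$$\beta_S=w\sum_{i=1}^dE_f\big[\{g(T=1\mid X_{fa(i)})-\tfrac12\}\Delta_i\big].\tag{4}$$

Take $m=d-1$ root nodes with values $\pm1$, each a parent of the target node $T$. Under $g$, with probability $\eta<1$ the roots all equal one fair sign, and otherwise they are independent fair signs. Let $g(T=1\mid x_1,\dots,x_m)=h(x)\in(0,1)$.

Under $f$ the roots are independent. Putting $\hat h_i=E_f[hX_i]$, we have $q=E_fh$, $\Delta_i=\hat h_iX_i$ for $i\le m$, and $\Delta_d=T-h$. Thus

$$\frac{\beta_S}w=\frac\eta2\{h(\mathbf 1)-h(-\mathbf 1)\}\sum_i\hat h_i+\Big\{(1-\eta)\sum_i\hat h_i^2+E_f[h(1-h)]\Big\}.\tag{5}$$

The final bracket lies in $[0,q(1-q)]$, because $\sum_i\hat h_i^2\le\operatorname{var}_fh$.

Let $h_0$ equal 1 when $\sum_ix_i$ exceeds a threshold and 0 when it falls below. Choose the threshold, and the value of $h_0$ there, so that $E_fh_0=q$. The central limit theorem and uniform integrability give

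$$E_f\Big[h_0\sum_iX_i\Big]=\{\phi(\Phi^{-1}(q))+o(1)\}\sqrt d.$$

With $h=(1-1/d)h_0+q/d$ and $\eta=1-1/d$, equation (5) attains the supremum in Theorem 2(c). Interchanging $h(\mathbf 1)$ and $h(-\mathbf 1)$ preserves $q$ and changes $\sum_i\hat h_i$ by at most $2m2^{-m}$, so it attains the infimum.

In this second version, (5) is already negative at $\eta=C/\sqrt d$, for a suitable constant $C$ and all large $d$. A misspecification of order $d^{-1/2}$ in total variation can therefore reverse the sign of the bias.

### 4.3 Comparison with the BPSIC correction

In a fixed regular model the BPSIC penalty reduces in large samples to $\operatorname{Tr}(J^SJ^{-1}IJ^{-1})$, since its other terms cancel on expansion about the posterior mode. Here $J^S$ is the negative Hessian of the expected score, and $J^{-1}IJ^{-1}$ is the asymptotic covariance of the estimator.

Take either extreme case of Section 4.2, with $q=\frac12$ and the logarithmic score. Then $g(T=1)=\frac12$ too, so $J^S=4\nabla q\nabla q^\top$. By equation (9) of the appendix, the influence function of the fitted probability is $\sum_i\hat h_iX_i$ plus a term with mean zero given the roots. Hence

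$$\operatorname{Tr}(J^SJ^{-1}IJ^{-1})\ge4\eta\Big(\sum_i\hat h_i\Big)^2=\{2/\pi+o(1)\}\,d.$$

The true penalty is asymptotically $\pm\sqrt{2d/\pi}$. The covariance assumptions in Underhill and Smith's theorem are therefore essential. Without them the correction can have the wrong order and the wrong sign, even when the limiting forecast of the target is exact.

## 5 A chain from price to demand

The target in Section 4.2 has many parents. The same growth occurs when no node has more than one.

**Theorem 3.** *Fix $c\in[-1,1]$. There are chains $P\to W_0\to\dots\to W_L\to D$, with $d=L+3$ nodes, and strictly positive $g$, such that $P$ and $D$ are independent fair signs under both $g$ and $f$, and the score $\log q(D\mid P)$ has*

$$\beta_S=\Big\{\frac c{54\sqrt e}+o(1)\Big\}\sqrt d.$$

*The limiting fitted chain $f$ does not depend on $c$.*

For comparison, modelling $D$ given $P$ directly has limiting penalty 2. By Theorem 2(a), so does any correct network at most.

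**Proof.** Let $L\ge2$ and $\omega=2\pi/\lceil2\pi\sqrt L\rceil$. Each $W_i$ ranges over the multiples of $\omega$ modulo $2\pi$.

Define a distribution $g_0$ as follows. Take $W_0$ uniform and an independent fair sign $\epsilon$, and set $W_i=W_0+i\epsilon\omega$. Given these, assign to $(P,D)\in\{-1,1\}^2$ the probability

$$\tfrac14\big\{1+\tfrac13(P\cos W_0+D\sin W_L+c\,\epsilon PD)\big\}.$$

Let $g$ be the mixture giving weight $\eta=1-L^{-2}$ to $g_0$ and the remaining weight to the uniform distribution on $\mathcal X$.

The margins of adjacent pairs do not involve $c$, so neither does $f$. Under $f$, the $W_i$ form a stationary symmetric walk whose kernel has eigenfunctions $\cos$ and $\sin$, with eigenvalue $\lambda=\eta\cos\omega$. Writing $\hat P(X)=E_f[P\mid X]$ and $\hat D(X)=E_f[D\mid X]$, we obtain

$$\hat P(W_i)=\tfrac\eta3\lambda^i\cos W_i,\qquad\hat D(W_i)=\tfrac\eta3\lambda^{L-i}\sin W_i.$$

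It follows that $E_f[PD]=E_f[\hat P(W_0)\hat D(W_0)]=0$. Also $E_g[PD]=0$, and $P$ and $D$ have mean zero under both laws. So $(P,D)$ is uniform under both.

On a chain, $f$ and $g$ agree on every family. Thus (2) is the $g$-expectation of the derivative of $\log q(D\mid P)$ in the direction $\sum_i\Delta_i$. The root term changes only the margin of $P$ and contributes nothing. For a node $X$ with parent $X'$, the Markov property shows that the corresponding $\Delta_i$ has entries

$$f(P=a\mid X')\{f(D=b\mid X)-f(D=b\mid X')\}.$$

These sum to zero over $b$, so the contribution of this edge is

$$E_g\big[\{1+P\hat P(X')\}\,D\,\{\hat D(X)-\hat D(X')\}\big].$$

The parts arising from the constant 1 telescope to $E_g[D\{D-\hat D(P)\}]=1$. The remaining parts for the two end edges total at most $\frac13+\frac49<1$ in absolute value. For an inner edge, the uniform component of $g$ contributes zero. So does the term in $\hat D(W_{i-1})$, because $\epsilon$ is independent of $W_{i-1}$. What remains is

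$$\frac{c\eta^3\lambda^{L-1}}{27}E_{g_0}\big[\epsilon\cos W_{i-1}\sin(W_{i-1}+\epsilon\omega)\big]=\frac{c\eta^3\lambda^{L-1}\sin\omega}{54}.$$

There are $L$ inner edges. Since $L\sin\omega\sim\sqrt L$ and $\lambda^{L-1}\to e^{-1/2}$, the result follows. ■

The fitted chain misses the persistence in the direction of the intermediate variables. As $c$ varies, the limiting tables and the true law of price and demand stay fixed, while the penalty moves between large negative and large positive values.

## 6 Discussion

Tailoring a smooth score removes the dependence of the worst case bias on the number of parameters, which supports Underhill and Smith's suggestion. It leaves a dependence on the number of nodes. When $d$ is small compared with $n$, the bias is small compared with $n^{-1/2}$, the usual scale of sampling error in an average score, even if $p$ is enormous. On the scale $1/n$ of an information criterion, however, counting the parameters of the target need not give either the size or the sign of the correction.

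Some conditions on the score and the prior are needed in Theorem 1. For a single fair coin, the penalty has order $\sqrt n$ if we score the fitted median, which is discontinuous in $q$. The same happens for the quadratic score under a prior supported on $\{\frac13,\frac23\}$.

Our results concern fully observed discrete networks with a given graph. They do not cover hidden variables, learned structure or Gaussian networks. The sharp constant in Theorem 2(c) takes $n\to\infty$ before $d\to\infty$, and we do not know its analogue for targets with more than two values. We also do not claim that the dependence on rare values in Theorem 1(b) is optimal.

## Appendix: Proofs of the theorems

### A.1 Information in replicated records

Given $y$ and a posterior draw $\theta$, let $\tilde x_1,\tilde x_2,\dots$ be independent replicates from $f_\theta$.

**Lemma 4.** *Let $\psi:\mathcal X\to\mathbb R^k$ have range of diameter $\delta$, and put $M_\psi=\sum_j\{\psi(y_j)-E_g\psi\}$. Let $\tau$ be a bounded stopping time for the replicates, and let $V\in\mathbb R^k$ be a function of $\tilde x_1,\dots,\tilde x_\tau$. Then*

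$$|E\langle V,M_\psi\rangle|\le\delta\,\big(d\;E\tau\;E\|V\|^2\big)^{1/2}.\tag{6}$$

The lemma is modelled on the decision tree inequality of O'Donnell and Servedio (2007). Last et al. (2021) develop related continuous time decision trees for Poisson processes. The proof uses the exponential embedding of urns (Athreya and Karlin 1968) and a martingale familiar from censored data (Efron and Johnstone 1990).

For scalar $\psi$, the lemma says that $r$ replicates carry Fisher information at most $\delta^2dr$ about an exponential tilt of $g$ by $\psi$, whatever the value of $n$. The general bound for synthetic data is the information in the whole sample (Dale et al. 2026), which grows with $n$.

**Proof.**

**Simulating with clocks.** With $\theta$ integrated out, the replicates can be generated one entry at a time, using $d$ steps per replicate. Suppose that step $\ell$ concerns node $i$, whose simulated parents have value $u$. Its value $x$ has probability proportional to

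$$\alpha_i(x\mid u)+\tilde N_i(x,u)+N_i(x,u),$$

where $N_i$ counts the real records, and $\tilde N_i$ the earlier replicates, with these values on $fa(i)$.

We implement the step as follows. Let $A_\ell=\{z\in\mathcal X:z_{pa(i)}=u\}$. Give each real record in $A_\ell$ a fresh exponential clock of rate 1. Add one auxiliary clock of rate $\sum_x\{\alpha_i(x\mid u)+\tilde N_i(x,u)\}$, and let $\sigma_\ell$ be the time of the first ring. If the clock that rings belongs to a real record, copy that record's $i$th entry and call the record *exposed*. Otherwise draw $x$ with probability proportional to $\alpha_i(x\mid u)+\tilde N_i(x,u)$.

Let $\mathcal F_\ell$ record the times $\sigma_1,\dots,\sigma_\ell$, the identities of the clocks that rang first, the entries produced, and the full values of all exposed records. The set $A_\ell$ and the auxiliary rate are $\mathcal F_{\ell-1}$-measurable. In the joint density of the data and this history, an unexposed record with value $z$ enters only through the factor

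$$g(z)\exp\Big\{-\sum_{r\le\ell}\sigma_r\mathbb 1(z\in A_r)\Big\}.\tag{7}$$

Given $\mathcal F_\ell$, the unexposed records are therefore independent, with a common law $g_\ell$ proportional to (7).

**Bounding one step.** Put $Z_\ell=E[M_\psi\mid\mathcal F_\ell]$, so that $Z_0=0$. Condition on $\mathcal F_{\ell-1}$. For each unexposed record $j$, let $\zeta_j$ be its ringing time at step $\ell$, with $\zeta_j=\infty$ if $y_j\notin A_\ell$.

Let $\bar\psi(v)=E[\psi(y_j)\mid\zeta_j>v]$. This is the mean of $\psi$ under the law proportional to $g_{\ell-1}(z)e^{-v\mathbb 1(z\in A_\ell)}$. It is smooth in $v$ and lies in the convex hull of the range of $\psi$. Define

$$U_v=\sum_{j\text{ unexposed}}\big\{\psi(y_j)\mathbb 1(\zeta_j\le v)+\bar\psi(v)\mathbb 1(\zeta_j>v)\big\}.$$

Consider the filtration that reveals each clock, together with its record, when it rings. Each summand is the conditional expectation of $\psi(y_j)$ in this filtration. So $U$ is a bounded martingale, and $\sigma_\ell$ is a finite stopping time. By (7), $Z_\ell-Z_{\ell-1}=U_{\sigma_\ell}-U_0$.

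The paths of $U$ have finite variation on bounded intervals. Its quadratic variation is therefore the sum of its squared jumps, and $E\|U_{\sigma_\ell}-U_0\|^2$ is the expected value of this sum up to $\sigma_\ell$ (Protter 2005, Section II.6). There is at most one jump up to and including $\sigma_\ell$, and its size is at most $\delta$. Hence

$$E\big[\|Z_\ell-Z_{\ell-1}\|^2\mid\mathcal F_{\ell-1}\big]\le\delta^2.$$

**Summing the steps.** The variable $d\tau$ is a bounded stopping time for $(\mathcal F_\ell)$. Orthogonality of martingale increments gives $E\|Z_{d\tau}\|^2\le\delta^2d\,E\tau$. Since $V$ is $\mathcal F_{d\tau}$-measurable, $E\langle V,M_\psi\rangle=E\langle V,Z_{d\tau}\rangle$, and (6) follows by Cauchy–Schwarz. ■

Omitting the counts $\tilde N_i$ gives the same lemma for conditionally independent replicates from $f_{\bar\theta}$. The next proof then also establishes Note 5.

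### A.2 Proof of Theorem 1

**Smooth scores.** We use the antithetic telescoping sum of multilevel Monte Carlo (Giles 2015). Let $\hat q_r$ be the empirical distribution of $T$ in the first $r$ replicates, and $\hat q'_r$ that in the next $r$. By (1) and bounded convergence, $E\langle s(\hat q_r),M\rangle\to nb_S$. The two blocks have the same law given the data, so

$$nb_S=E\langle s(\hat q_1),M\rangle+\sum_{r=1,2,4,\dots}E\langle V_r,M\rangle,\qquad V_r=s(\hat q_{2r})-\tfrac12\{s(\hat q_r)+s(\hat q'_r)\}.$$

Since $\hat q_{2r}$ is the midpoint of $\hat q_r$ and $\hat q'_r$, we have $\|V_r\|\le(B/8)\|\hat q_r-\hat q'_r\|^2$. Given $\theta$, the vector $r(\hat q_r-\hat q'_r)$ is a sum of $r$ independent symmetric vectors, each of squared norm at most 2. Expanding the fourth power of its norm bounds that moment by $3(2r)^2$. Therefore

$$(E\|V_r\|^2)^{1/2}\le\frac{\sqrt3B}{4r}.$$

Apply Lemma 4 with $\psi=e_T$ and $\delta\le\sqrt2$, taking $\tau=1$ for the first term and $\tau=2r$ for the others. This gives

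$$n|b_S|\le\sqrt{2d}\,A+\frac{\sqrt3}2B\sqrt d\sum_{l\ge0}2^{-l/2}\le(\sqrt2A+3B)\sqrt d.$$

**The logarithmic score.** We use a truncated form of inverse binomial sampling (see van Opheusden et al. 2020). Fix $t$, and write $v=q_\theta(t)$ and $\rho=\min(n,1/v)$. Let $\tau$ be the index of the first replicate with $T=t$, or $n$ if that is smaller. Define

$$V=\sum_{r=1}^n\frac1r\,\mathbb 1\{T(\tilde x_a)\ne t\text{ for all }a\le r\},\qquad R=\sum_{r>n}\frac{(1-v)^r}r.$$

Then $-\log v=E[V\mid\theta,y]+R$. The variable $V$ is determined by the first $\tau$ replicates, $0\le V\le1+\log\tau$, and $E\tau\le E\rho$.

On $[1,\infty)$ the function $(1+\log x)^2$ is concave, while $x(1+\log x)^2$ is increasing and convex. Two applications of Jensen's inequality give

$$E\tau\;EV^2\le E\tau\,(1+\log E\tau)^2\le E[\rho(1+\log\rho)^2]\le\Lambda_t.$$

Lemma 4 with $\psi=\mathbb 1(T=t)$ now yields $|E[VM_t]|\le(d\Lambda_t)^{1/2}$, where $M_t$ is coordinate $t$ of $M$.

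Next, $R\le\min\{-\log v,1/(nv)\}$. Treating $v\ge1/n$ and $v<1/n$ separately shows that $nR^2\le\rho\log^2(e/v)$. As $EM_t^2\le n/4$, we obtain $|E[RM_t]|\le\frac12\Lambda_t^{1/2}$. Summing over $t$ in (1) proves (b). Each $\Lambda_t$ is finite, because $v$ is at least a product of $d$ beta variables.

**The quadratic score.** Here $nb_S=2E[\{T(\tilde x_1)-\frac12\}M_1]$. Lemma 4 bounds its absolute value by $\sqrt d$, and Cauchy–Schwarz bounds it by $\sqrt n/2$. The converse was proved in Section 4.1. ■

### A.3 Proof of Theorem 2

**The limit.** This step is the usual influence function calculation, as in Konishi and Kitagawa (1996). The network, prior and $g$ are fixed. Define $\chi(z)$ to have coordinates

$$\chi_{i,u,x}(z)=\frac{\mathbb 1(z_{pa(i)}=u)}{g(u)}\{\mathbb 1(z_i=x)-g(x\mid u)\}.$$

Outside an event of exponentially small probability, every parent configuration $u$ occurs at least $ng(u)/2$ times. Expanding the ratios that define $\bar\theta$, and using the central moments of binomial and beta variables, gives

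$$E\Big\|\bar\theta-\theta_0-\frac1n\sum_j\chi(y_j)\Big\|^2=O(n^{-2}),\qquad E\|\theta-\theta_0\|^{2r}=O(n^{-r})\quad(r=1,2,\dots).\tag{8}$$

Given the data, $\theta_i(x\mid u)$ is stochastically at least a beta variable with parameters $\alpha_i(x\mid u)$ and $n+\sum_{x'}\alpha_i(x'\mid u)$. Hence $\Gamma=1+\sum_{i,u,x}|\log\theta_i(x\mid u)|$ satisfies $E\Gamma^4=O(\log^4n)$. Together with (8), this shows that the event $q_\theta(t)<q(t)/2$ contributes $o(1)$ to $\Lambda_t$, which gives the limit in Note 3.

Let $\dot q$ be the derivative of $q_\theta$ at $\theta_0$. By regularity,

$$s(q_\theta)=s(q)+H\dot q(\theta-\theta_0)+R,\qquad\|R\|\le C\Gamma\|\theta-\theta_0\|^2.$$

Thus $E\|R\|^2=O(n^{-2}\log^2n)$. Since $EM=0$, $E\|M\|^2\le n$ and $E_g\chi=0$, equations (1) and (8) give

$$nb_S\to E_g\langle e_{T(X)},H\dot q\,\chi(X)\rangle.$$

The partial derivative of $q_\theta$ with respect to $\theta_i(x\mid u)$ at $\theta_0$ is $f(u)f(T=\cdot\mid x,u)$. Hence

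$$\dot q\,\chi(z)=\sum_{i=1}^d\frac{f(z_{pa(i)})}{g(z_{pa(i)})}\Delta_i(z).\tag{9}$$

Condition the $i$th term of the limit on $X_{fa(i)}$. Since $f(x_i\mid x_{pa(i)})=g(x_i\mid x_{pa(i)})$, the ratio in (9) converts the $g$-law of this family into its $f$-law. This proves (2).

**A martingale comparison.** Under $f$, let $Q_i=f(T=\cdot\mid X_1,\dots,X_i)$. This is a martingale from $Q_0=q$ to $Q_d=e_T$. Given its parents, $X_i$ is independent of its other predecessors, so

$$E_f[Q_{i-1}\mid X_{fa(i)}]=E_f[Q_{i-1}\mid X_{pa(i)}]=f(T=\cdot\mid X_{pa(i)}).$$

It follows that

$$\Delta_i=E_f[Q_i-Q_{i-1}\mid X_{fa(i)}].\tag{10}$$

Jensen's inequality and orthogonality of the increments now give, in the positive semidefinite order,

$$\sum_iE_f[\Delta_i\Delta_i^\top]\preceq\Sigma.\tag{11}$$

**Correct networks.** Suppose that $g=f$. As $\Delta_i$ has mean zero given $X_{pa(i)}$, formula (2) becomes $\beta_S=\sum_iE_f\langle\Delta_i,H\Delta_i\rangle$. Propriety implies $\langle v-v',s(v)-s(v')\rangle\ge0$, so the quadratic form of $H$ is nonnegative on vectors summing to zero. Part (a) follows from (11). In the one node model $\Delta_1=e_T-q$, which gives equality.

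**General networks.** A probability vector has norm at most 1. By (2), (11) and Cauchy–Schwarz,

$$|\beta_S|\le\sum_iE_f\|H\Delta_i\|\le\Big(d\sum_iE_f\|H\Delta_i\|^2\Big)^{1/2}\le\{d\operatorname{Tr}(H\Sigma H^\top)\}^{1/2}.$$

This is (b).

**The sharp constant.** For a binary target, (4) and (10) give

$$|\beta_S|\le\frac w2\sum_{i=1}^dE_f|Q_i-Q_{i-1}|.$$

Mertens and Zamir (1977) prove that the supremum of $\sum_{i=1}^dE|Q_i-Q_{i-1}|$, over all martingales with values in $[0,1]$ and $Q_0=q$, is $\{\phi(\Phi^{-1}(q))+o(1)\}\sqrt d$. This gives the upper bound on $|\beta_S|$ in (c), and Section 4.2 attains it with each sign. ■
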